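# THE COST OF KEY–VALUE TYING IN TRANSFORMERS OF ARBITRARY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tying keys to values (K=V) halves the cache of an attention head, and a tied head of twice the dimension can reproduce an untied one. We show that this factor of two cannot be paid in heads or layers. Consider almost any causal Transformer with $N$ layers and $H\ge2$ heads of dimension $d$ per layer. On sufficiently long contexts, every K=V architecture of head dimension $d$ that approximates it arbitrarily well has at least $dNH$ heads. This holds at any depth, with arbitrary positional encodings, unbounded real weights, and feed-forward networks of any fixed size. Conversely, $(d+3)NH$ heads suffice. At equal head dimension, lossless tying therefore multiplies the cache by about $d/2$. The reason is that a tied head reads its context through one scalar function and its gradient. For wider heads, we determine the trade-off between head count and head dimension, for a single target head, to within three heads.

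## 1 INTRODUCTION

A decoder stores a key and a value for every token in every head. Using one vector for both halves this cache, and Kayyam et al. (2026) report that doing so raises the perplexity of a 300M-parameter model by only 3.1%. What computations does a tied model give up, and how much larger must it be to recover them?

Anonymous (2027) gives two partial answers. Tied Transformers are universal approximators when their size may grow with the accuracy. A single tied head reproduces a single untied head exactly when it is wide enough to hold the joint span of the key and value subspaces, which takes at most $2d$ dimensions. That work leaves open the comparison between deep, multi-head models of bounded size. Its factor of two suggests that twice as many tied heads, or twice as many layers, should also be enough.

We show that the correct factor is $d+O(1)$. **Our contributions** are as follows.

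- **A lower bound for whole models.** At equal head dimension, simulating almost any untied decoder on long contexts requires $d$ tied heads for each of its heads, however they are arranged in layers.
- **A matching construction.** With suitable token-wise maps, $d+3$ tied heads per head suffice, and no attention layer is added.
- **The trade-off with head dimension.** To simulate a head with $r$ addressing and $m$ additional content dimensions, the tied dimensions $s_h$ must satisfy $\sum_h(s_h-r+1)_+\ge m$. When $m\le r$, a sum of $m+3$ suffices.

The obstruction concerns how the cache is read. When $Hd$ equals the hidden dimension, the tied cache of a layer can hold the entire hidden state. However, the $d$ numbers a tied head retrieves are the partial derivatives of a single function of its query. An untied head retrieves $d$ independent functions.

### 1.1 Related Work

**Key–value sharing.** Variants of K=V are studied by Zadouri et al. (2025), Kayyam et al. (2026), and Gao & Xu (2026). Graef & Wasielewski (2025) halve the cache exactly by recomputing each head's values from the keys of all heads, which a tied head cannot do. The closest result to ours is Theorem 4.1 of Anonymous (2027), which compares one head with one head.

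**Lower bounds and identifiability.** Sanford et al. (2023), Amsel et al. (2025), and Yu et al. (2026) bound the dimension or number of heads in one layer. Chen et al. (2024) treat multi-layer decoders of bounded precision. Like them, we use the fact that earlier tokens cannot see later ones. Henry et al. (2025) and Konda (2026) study identifiability within a fixed deep attention architecture. None of these works treats the cost of tying.

**Techniques.** The identity between K=V attention and the gradient of log-sum-exp underlies modern Hopfield networks (Ramsauer et al., 2021). Counting Taylor coefficients to rule out superpositions goes back to Hilbert's thirteenth problem (see Vitushkin, 2004). Appendix A separates borrowed ideas from new ones.

### 1.2 Preliminaries

Inputs are $X=(x_1,\dots,x_L)\in[0,1]^{L\times D}$, and $\|\cdot\|_{L^2}$ refers to Lebesgue measure on this cube. Let $\pi(n,s):=\binom{n+s}{s}$ be the number of monomials of degree at most $n$ in $s$ variables, with $\pi(-1,s):=0$.

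**Teachers.** The class $\mathcal T(N,H,d,W)$ consists of the causal Transformers of Anonymous (2027), with hidden dimension $D$. An additive positional embedding is followed by $N$ blocks. Each block has a residual attention sublayer with $H$ untied heads of dimension $d$ and a residual ReLU feed-forward sublayer of width $W$. Our results also hold with GELU or SiLU.

**Students.** A *K=V decoder* has $G$ heads in total, of dimensions $s_1,\dots,s_G$. Head $h$ computes, at position $i$,
$$
a_i^h=\frac{\sum_{j\le i}\gamma^h_{ij}\,e^{u_i^h\cdot z_j^h}\,z_j^h}{\sum_{j\le i}\gamma^h_{ij}\,e^{u_i^h\cdot z_j^h}}. \tag{1.1}
$$
The query $u_i^h\in\mathbb R^{s_h}$ and the cached vector $z_i^h\in\mathbb R^{s_h}$ are functions of $(x_i,a_i^1,\dots,a_i^{h-1})$. The output at position $i$ is a function of $(x_i,a_i^1,\dots,a_i^G)$. These *token-wise maps* may depend on $i$. The constants $\gamma^h_{ij}\ge0$, with $\gamma^h_{ii}>0$, allow positional biases and sliding windows. The decoder has *one layer* if $u_i^h$ and $z_i^h$ depend only on $x_i$.

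We call a set or map *tame* if it is definable in the Pfaffian closure of the real field. This includes every finite composition of arithmetic operations, comparisons, $\exp$, and $\operatorname{erf}$. It therefore covers the usual activations, gates, and normalizations.

**Definition 1.1 (Simulation).** A *K=V architecture* is a family $\{S_\theta\}$ of K=V decoders with fixed head dimensions, indexed by finitely many real parameters. Its token-wise maps and constants $\gamma^h_{ij}$ are tame jointly in their arguments and $\theta$. It *simulates* $T$ if $\inf_\theta\|T-S_\theta\|_{L^2}=0$.

In particular, the K=V Transformers of any fixed depth, hidden dimension, and feed-forward width form an architecture. Their weights are unrestricted.

## 2 LIMITATIONS OF TIED K AND V AT ANY DEPTH

Throughout this section $d,H\ge2$ and $D\ge Hd$. Let $n_0\ge0$ be the least integer with $\binom{n_0+H-1}{n_0}\ge N$. Thus $n_0\le N-1$, and $n_0\le1$ when $N\le H$. For $n\ge n_0$, define
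$$
\lambda_n:=d\,\frac{\pi(n,d)-\pi(n_0-1,d)}{\pi(n+1,d)}.
$$

**Theorem 2.1 (Head count under K=V).** *Let $n\ge n_0$ and $L>2N\pi(n,d)$. For Lebesgue-almost every choice of weights of $T\in\mathcal T(N,H,d,W)$, every K=V architecture that simulates $T$ with $G$ heads of dimension at most $d$ satisfies*
$$G\ge\lambda_nNH.$$
*If $n\ge dNH(2d+N)$, then $G\ge dNH$.*

**Proof idea.** Expand the last output to order $n$ in the last input token, and count the directions in which this Taylor polynomial moves as the context varies. A tied head sees the context through a scalar function $Z(u)=\sum_{j<L}\gamma_{Lj}e^{u\cdot z_j}$ and its gradient. It contributes at most $\pi(n+1,d)$ directions, whatever the earlier layers compute. Each head of a generic teacher contributes about $d\,\pi(n,d)$ directions, and these add across heads and layers. Tameness turns the gap in rank into a gap in $L^2$ error. See Appendix B.

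**Implications for the cache.** The teacher caches $2dNH$ scalars per token. A student whose heads have dimension $d$ and separate caches needs at least $d^2NH$. If it keeps $H$ heads per layer, it needs $dN$ layers.

**Dependence on context length.** For $n_0\le n<d$ we have $\lambda_n\ge(n+1)/4$ and $\pi(n,d)\le(d+1)^n$. In this range the overhead is therefore at least of order $\log(L/N)/\log d$. For $N=H=32$ and $d=128$, the theorem gives:

| Context length | Tied heads per untied head |
|---|---|
| $L>8{,}256$ | at least $1.95$ |
| $L>536{,}640$ | at least $2.93$ |
| sufficiently large $L$ | at least $128$ |

The first row already cancels nearly all of the nominal saving.

A student with too few heads can still reduce its error by enlarging its feed-forward networks. At fixed depth, their width must grow polynomially in the inverse error.

**Proposition 2.1 (Error floor).** *Let $T,L,n$ be as in Theorem 2.1, and let $G<\lambda_nNH$. Let $S$ be a causal K=V ReLU Transformer with $N'$ blocks, feed-forward width $W'$, and $G$ heads of dimension at most $d$ in total. Allow any hidden dimension, with affine embedding and readout. Then*
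$$\|T-S\|_{L^2}\ge c\,(W')^{-N'(n+1)},$$
*where $c>0$ depends only on $T,L,n,N',G$.*

## 3 SIMULATION UNDER KEY–VALUE TYING

When the keys fill all $d$ coordinates of a tied head, no coordinate is left for content. Nevertheless, the lower bound is nearly attained.

**Theorem 3.1 (Matching construction).** *Let $d\ge2$. For every $L$, every $T\in\mathcal T(N,H,d,W)$ is a uniform limit of decoders from a K=V architecture with $N$ attention layers, each having $(d+3)H$ heads of dimension $d$. The added token-wise maps are piecewise rational. With $(4d+1)H$ heads per layer, they can instead be polynomials of degree at most three, or GELU or SiLU networks whose size is independent of the accuracy.*

**Proof idea.** Displace each cached key slightly in a direction determined by its value, and subtract the output of an undisplaced head. The difference contains the desired average of the values and an unwanted covariance. Further displaced heads measure that covariance. See Appendix C.

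For almost every teacher and sufficiently long contexts, the minimum number of tied heads of dimension $d$ thus lies between $dNH$ and $(d+3)NH$.

## 4 TRADING HEAD COUNT FOR HEAD DIMENSION

We now allow tied heads of any dimension. The target is one causal head,
$$
\mathrm{Attn}(X;B,C)=\mathrm{Softmax}(XBX^\top+M_{\rm MASK})\,XC .
$$
Put $r:=\operatorname{rank}B$ and $m:=\operatorname{rank}[B^\top,C]-r$, and assume $r\ge2$ and $m\ge1$. Anonymous (2027) shows that one tied head needs dimension $r+m$ to reproduce this target exactly.

**Theorem 4.1 (Count–dimension trade-off).**

*(i) If $L>\pi(n,r)$, every K=V architecture that simulates $\mathrm{Attn}(\cdot\,;B,C)$ satisfies*
$$\sum_{h=1}^G(s_h-r+1)_+\ \ge\ m-\frac{rG}{n+1}.$$

*(ii) If $\sum_h(s_h-r+1)_+\ge m+1+\lceil m/(r-1)\rceil$, then for every $L$ a one-layer K=V architecture with these head dimensions simulates it.*

**Interpretation of Theorem 4.1.** Every useful head must hold all $r$ addressing dimensions, and those dimensions together carry only one channel of content. Take $r=m=d$ and $L>\pi(d^2,d)$. The minimum number of tied heads of dimension $s\ge d$ then lies between
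$$
\Big\lceil\frac{d}{s-d+1}\Big\rceil\qquad\text{and}\qquad\Big\lceil\frac{d+3}{s-d+1}\Big\rceil .
$$
The total cache falls from about $d^2$ at $s=d$ to $2d$ for the single head of Anonymous (2027).

For one-layer students, short contexts already give the full lower bound.

**Theorem 4.2 (Short contexts).** *If a one-layer K=V architecture simulates $\mathrm{Attn}(\cdot\,;B,C)$ and $L\ge2+\sum_h(s_h+1)$, then $\sum_h(s_h-r+1)_+\ge m$.*

For $r=m=d$, one layer needs $d$ tied heads of dimension $d$ as soon as $L>d^2$. Both theorems are proved in Appendix D.

## 5 CONCLUSION

Key–value tying costs a factor of two when heads may be widened, and a factor of $d+O(1)$ when they may not. Depth does not reduce the second cost. A tied design intended to preserve untied computations should spend its cache on wider heads.

**Limitations.** For deep students, our proof of an $\Omega(d)$ overhead needs contexts exponentially long in $d$. Whether polynomial length suffices, as it does for one layer, remains open. The error floors are not explicit and may be small. They concern continuous inputs and do not predict perplexity. The constructions use multiplication in the token-wise maps, so we do not claim them for fixed-size ReLU networks. With grouped-query attention, $G$ counts query heads and does not bound the cache. Unmasked students are not covered, and neither are designs that rotate the shared vector only when it acts as a key.

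# APPENDIX

## A PROOF TECHNIQUES AND THEIR ORIGINS

Lemmas B.1 and B.2 combine the Hopfield gradient identity with Hilbert's coefficient count. This combination, and the additivity over heads and layers in Lemma B.3, are the main new steps. Proposition 2.1 counts activation patterns along a line, in the manner of Telgarsky (2016). Finite differences are a standard approximation device (Pinkus, 1999), and identities (C.2) and (C.3) adapt them to tied heads. Theorem 4.2 uses a rank version of the leave-one-out argument from learning theory (Haussler et al., 1994).

## B TECHNICAL DETAILS IN SECTION 2

The Pfaffian closure of the real field is o-minimal (Speissegger, 1999). Tameness is preserved by composition, differentiation, and any other first-order definition. We use three standard consequences (van den Dries, 1998, Chapters 3, 4 and 7).

- **(T1)** For each $k$, the domain of a tame map splits into finitely many tame cells. On each cell, the map agrees with a $C^k$ map defined on a neighborhood of that cell.
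- **(T2)** The boundary of a tame set has measure zero.
- **(T3)** The sets in a tame family have a uniformly bounded number of connected components.

The *$n$-jet* of a map at a point is its Taylor polynomial of degree $n$ there. Write $X=(c,x)$, where $c=(x_1,\dots,x_{L-1})$ is the context and $x=x_L$. Fix a subspace $\mathcal V\subseteq\mathbb R^D$ of dimension $\rho$. For a sequence map $S$, take the $n$-jet at $\xi=0$ of
$$\mathcal V\ni\xi\longmapsto S(c,x+\xi)_L,$$
and let $\mathcal JS(X)$ be the Jacobian of its coefficients with respect to $c$. Define
$$
\nu(s):=\begin{cases}\pi(n+1,s),&s\le\rho,\\ \pi(n+1,\rho)+(s-\rho)\,\pi(n,\rho),&s>\rho.\end{cases}
$$

### B.1 The rank of a tied decoder

**Lemma B.1 (One head).** *Fix the $n$-jet at $0$ of a map $u:\mathbb R^\rho\to\mathbb R^s$. As $Z$ ranges over smooth scalar functions, the $n$-jets of $(Z\circ u,\ \nabla Z\circ u)$ form a linear space of dimension at most $\nu(s)$.*

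*Proof.* These jets depend linearly on the $(n+1)$-jet of $Z$ at $u(0)$, which has $\pi(n+1,s)$ coefficients. This settles the case $s\le\rho$. It also settles $n=0$, where $\nu(s)=s+1$.

Let $s>\rho$ and $n\ge1$. The matrix of this linear map is polynomial in the jet of $u$, so its maximal rank is attained on a dense set of jets. We may therefore assume that $u$ is a polynomial map with injective derivative at $0$.

Extend $u$ to a local diffeomorphism $\tilde u(\xi,\zeta)$ of $\mathbb R^s$ with $\tilde u(\xi,0)=u(\xi)$, and put $\tilde Z=Z\circ\tilde u$. Then
$$Z\circ u=\tilde Z(\cdot,0),\qquad \nabla Z\circ u=(D\tilde u)^{-\top}\nabla\tilde Z\big|_{\zeta=0}.$$
The $n$-jets of these maps depend linearly on the $(n+1)$-jet of $\tilde Z(\cdot,0)$ and on the $n$-jets of the $s-\rho$ functions $\partial_{\zeta_i}\tilde Z(\cdot,0)$. These have $\nu(s)$ coefficients in total. □

**Lemma B.2 (Any depth).** *Every K=V decoder $S$ with tame token-wise maps satisfies $\operatorname{rank}\mathcal JS(X)\le\sum_h\nu(s_h)$ for almost every $X$.*

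*Proof.* Apply (T1) with $k=n+2$ to every token-wise map. By (T2), almost every $X=(c_0,x)$ has a neighborhood on which the argument of each map stays in one cell. There we replace each map by its $C^{n+2}$ extension. Fix $x$, and let $c$ vary in a small open set $U\ni c_0$.

By causality, the function
$$Z_c^h(u):=\sum_{j<L}\gamma^h_{Lj}\,e^{u\cdot z_j^h}$$
does not depend on the last token. Writing $u=u_L^h$ and $z=z_L^h$, equation (1.1) becomes
$$
a_L^h=\frac{\nabla Z_c^h(u)+\gamma^h_{LL}e^{u\cdot z}z}{Z_c^h(u)+\gamma^h_{LL}e^{u\cdot z}}. \tag{B.1}
$$
Let $J_h(c)$ be the $n$-jet in $\xi$ of $(Z_c^h(u_L^h),\nabla Z_c^h(u_L^h))$. Set $f_h=(J_1,\dots,J_h)$, with $f_0$ constant. These are $C^1$ maps on $U$. By (B.1), the chain rule, and induction, $f_{h-1}(c)$ determines the jets of $u_L^h$ and $z_L^h$, and $f_G(c)$ determines the jet of the output.

On a dense open subset of $U$, the rank of $Df_{h-1}$ is locally constant. There the fibers of $f_{h-1}$ are submanifolds with tangent space $\ker Df_{h-1}$. On each fiber, Lemma B.1 confines $J_h$ to a fixed linear space of dimension at most $\nu(s_h)$. Hence, on this subset,
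$$\operatorname{rank}Df_h\le\operatorname{rank}Df_{h-1}+\nu(s_h).$$
Rank is lower semicontinuous, so induction gives $\operatorname{rank}Df_h\le\sum_{g\le h}\nu(s_g)$ throughout $U$. The output jet is constant on the fibers of $f_G$, so the same argument bounds its rank by $\sum_h\nu(s_h)$. □

### B.2 The rank of a generic teacher

**Lemma B.3.** *Let $\mathcal V=\mathbb R^D$, $n\ge n_0$, and $L>2N\pi(n,d)$. For almost every $T\in\mathcal T(N,H,d,W)$ and almost every $X$, the map $T$ is analytic near $X$ and*
$$\operatorname{rank}\mathcal JT(X)\ge R:=NHd\,\big(\pi(n,d)-\pi(n_0-1,d)\big).$$

*Proof.* **Step 1: Reduction to one example.** Freeze an activation pattern by replacing each ReLU, at each position, by zero or the identity. The resulting network is analytic in the weights and $X$ on the whole Euclidean space. So is the sum of squares of the $R\times R$ minors of its matrix $\mathcal J$.

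We will find a point where this sum is nonzero and all feed-forward output weights and biases vanish. That point works for each of the finitely many patterns. A nonzero analytic function vanishes only on a null set, and the true pattern is locally constant almost everywhere by (T2). Fubini's theorem then gives the lemma. For GELU and SiLU no freezing is needed.

The example need not lie in the cube, so we may absorb the positional embedding into $X$.

**Step 2: Reduction to a sum of heads.** Scale all attention output projections by $\tau$. Then
$$T(X)_L=x+\tau F(X)+O(\tau^2),$$
where $F$ is the sum of all $NH$ heads applied directly to the input. By analyticity, $\mathcal JT=\tau\mathcal JF+O(\tau^2)$. It suffices to obtain $\operatorname{rank}\mathcal JF\ge R$ and take $\tau\ne0$ small.

**Step 3: Weights and context.** View the first $Hd$ coordinates of a token $y$ as a matrix $\hat y\in\mathbb R^{d\times H}$. Choose nonzero $\alpha_1,\dots,\alpha_N\in\mathbb R^H$ such that the forms $w\mapsto(w\cdot\alpha_\ell)^k$ are linearly independent for each $n_0\le k\le n$. A generic choice works, because $k$-th powers span the space of forms of degree $k$, whose dimension is $\binom{k+H-1}{k}\ge N$.

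Choose a last token $x^\circ$ with $\hat x^\circ\alpha_\ell\ne0$ for all $\ell$. For $t=(\ell,\iota)\in[N]\times\{1,2\}$, choose distinct unit vectors $b_t\in\mathbb R^d$ and invertible matrices $A_t$ such that
$$q_t(x):=A_t\,\hat x\,\alpha_\ell\qquad\text{satisfies}\qquad q_t(x^\circ)=b_t .$$
Every head uses column 1 of $\hat y$ as its key, and head $h$ writes to column $h$. In layer $\ell$, head 1 has query $q_{(\ell,1)}$ and takes its value from column 2. Head $h\ge2$ has query $q_{(\ell,2)}$ and takes its value from column $h$.

Choose $\kappa_1,\dots,\kappa_{\pi(n,d)}\in\mathbb R^d$ so that the matrix of monomials $(\kappa_j^\beta)_{j,\,|\beta|\le n}$ is invertible. For each $t$, place in the context a group of tokens with keys $\Lambda b_t+\kappa_j$, one for each $j$. This uses $2N\pi(n,d)<L$ tokens. Set all other context coordinates to zero.

**Step 4: The limit $\Lambda\to\infty$.** For a head with query $q_t$, multiply all softmax numerators by $e^{-\Lambda q_t(x)\cdot b_t}$. Group $t$ then contributes $e^{q_t(x)\cdot\kappa_j}$. Since $b_t\cdot b_{t'}<1$ for $t'\ne t$, every other numerator has an $n$-jet at $x^\circ$ of size $O(\Lambda^ne^{-\eta\Lambda})$ for some $\eta>0$. The jets of the attention weights therefore tend to zero outside group $t$. Inside the group, they tend to the jets of
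$$p_j(q_t(x)),\qquad p_j(q):=\frac{e^{q\cdot\kappa_j}}{\sum_ie^{q\cdot\kappa_i}}.$$
By the choice of the $\kappa_j$, the $n$-jets of the exponentials at $b_t$ span all scalar $n$-jets. Division by a common nonvanishing function preserves this property.

The map $F$ is affine in columns $2,\dots,H$ of the context tokens, with the attention weights as coefficients. The corresponding columns of $\mathcal JF$ therefore converge. Their limits span a space that contains every polynomial map of $\xi=x-x^\circ$ whose $h$-th output column is
$$
\sum_{\ell=1}^N f_{\ell,h}(\hat\xi\alpha_\ell),\qquad h\in[H], \tag{B.2}
$$
where the $f_{\ell,h}:\mathbb R^d\to\mathbb R^d$ are arbitrary polynomials of degree at most $n$.

**Step 5: Independence across layers.** Suppose that (B.2) vanishes, and take its homogeneous part of degree $k\in[n_0,n]$. Substituting $\hat\xi=yw^\top$ gives
$$\sum_\ell f^{(k)}_{\ell,h}(y)\,(w\cdot\alpha_\ell)^k=0\qquad\text{for all }y,w.$$
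Hence every $f^{(k)}_{\ell,h}$ is zero. The space (B.2) thus has dimension at least $R$, and $\operatorname{rank}\mathcal JF\ge R$ for large $\Lambda$. □

### B.3 From rank to approximation error

Let $g$ be a scalar function on $[0,1]^p$. We say that $g$ has *crossing number at most $P$ to order $k$* if it is $C^k$ on an open set $\Omega$ of full measure and the following holds. For every $|\beta|<k$, every $y\in\mathbb R$, and every axis-parallel line, at most $P$ points of the line in $\Omega$ satisfy $\partial^\beta g=y$ with nonzero derivative of $\partial^\beta g$ along the line.

Such points are isolated. By (T1)–(T3), a tame family therefore has uniformly bounded crossing numbers to each fixed order.

**Lemma B.4.** *Let $g$ have crossing number at most $P$ to order $k$, and let $\tau,\eta>0$. Outside a set of measure at most $\pi(k,p)\,\eta$, the inequality $|g|\le\tau$ implies*
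$$|\partial^\beta g|\le(2P/\eta)^{|\beta|}\,\tau\qquad\text{for all }|\beta|\le k.$$

*Proof.* Let $|\beta|<k$ and $t>0$. On a line in direction $i$, the one-dimensional area formula gives
$$\int_{\Omega\cap\{|\partial^\beta g|\le t\}}|\partial_i\partial^\beta g|\le2Pt.$$
By Fubini's theorem and Markov's inequality, the set where $|\partial^\beta g|\le t$ and $|\partial_i\partial^\beta g|>2Pt/\eta$ has measure at most $\eta$. Take $t=(2P/\eta)^{|\beta|}\tau$, remove one such set for each nonzero multi-index, and induct on the order. □

**Lemma B.5.** *Suppose that $T$ is analytic near an interior point of the cube at which $\operatorname{rank}\mathcal JT\ge R$. There is $c>0$ with the following property. If $\operatorname{rank}\mathcal JS<R$ almost everywhere, and each coordinate of $(T-S)_L$ has crossing number at most $P\ge1$ to order $n+1$, then*
$$\|T-S\|_{L^2}\ge cP^{-(n+1)}.$$

*Proof.* On some ball $\mathcal B$, the $R$-th singular value of $\mathcal JT$ is at least some $\sigma>0$. Thus $\|\mathcal J(T-S)\|_2\ge\sigma$ almost everywhere on $\mathcal B$. At almost every point of $\mathcal B$, some partial derivative of $(T-S)_L$ of order at most $n+1$ therefore has magnitude at least $\sigma'>0$, where $\sigma'$ does not depend on $S$.

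Let $\varepsilon>\|T-S\|_{L^2}$ and $0<\eta<1$. Apply Chebyshev's inequality and Lemma B.4 to each coordinate, with $\tau=\varepsilon/\sqrt\eta$. All these derivatives are then at most $(2P/\eta)^{n+1}\varepsilon/\sqrt\eta$ outside a set of measure $C\eta$, where $C$ depends only on $L,D,n$. Fix $\eta$ with $C\eta<|\mathcal B|$ and compare the two bounds. □

### B.4 Proof of Theorem 2.1

Take $\mathcal V=\mathbb R^D$ and $T$ as in Lemma B.3. If $G<\lambda_nNH$, then Lemma B.2 gives, for every $\theta$,
$$\operatorname{rank}\mathcal JS_\theta\le G\,\pi(n+1,d)<R\quad\text{almost everywhere.}$$
The differences $T-S_\theta$ form a tame family, so their crossing numbers have a common bound. Lemma B.5 gives $\inf_\theta\|T-S_\theta\|_{L^2}>0$.

For the last assertion, use $\pi(a,d)/\pi(b,d)=\prod_{i=1}^d\frac{a+i}{b+i}$. It gives
$$
d-\lambda_n\le d\,\frac{d+(n_0-1+d)}{n+1+d}<\frac1{NH}
$$
when $n\ge dNH(2d+N)$. Thus $G>dNH-1$, and $G$ is an integer. □

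The estimate quoted in Section 2 follows similarly. For $n_0\le n<d$,
$$
\lambda_n\ge d\,\frac{\pi(n,d)-\pi(n-1,d)}{\pi(n+1,d)}=\frac{d^2(n+1)}{(n+d)(n+1+d)}\ge\frac{n+1}4 .
$$

### B.5 Proof of Proposition 2.1

Once the activation pattern of $S$ is frozen, its token-wise maps are affine in the input token and the earlier head outputs. The decoders with affine token-wise maps and at most $G$ heads of dimension at most $d$ form one tame family. This family depends on neither $W'$ nor the hidden dimension.

Fix a line and the pattern of the first $\ell-1$ blocks. Each of the $LW'$ pre-activations of block $\ell$ is an output coordinate of a decoder in this family. By (T3), the set where it is positive has at most $K$ boundary points on the line, for a constant $K$. The pattern therefore has at most $2KLW'+1$ extensions to block $\ell$. Consequently, the line meets at most $(2KLW'+1)^{N'}$ patterns.

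Let $\Omega$ be the open set where the pattern of $S$ is locally constant and $T$ is $C^{n+1}$. It has full measure. For each frozen pattern, the coordinates of the difference from $T$ have crossing number at most a constant $K'$, again by (T3). Thus $P\le K'(2KLW'+1)^{N'}$, and Lemmas B.2, B.3 and B.5 give the claim. □

## C TECHNICAL DETAILS IN SECTION 3

Fix a position $i$, a query $q\in\mathbb R^r$ with $r\ge2$, and keys $k_j\in\mathbb R^r$. Write $\mathbb E$ and $\operatorname{Cov}$ for averages over $j\le i$ with weights proportional to $e^{q\cdot k_j}$. Inside these averages, subscripts denote coordinates.

Given displacements $w_j\in\mathbb R^r$, let $a(\delta)$ be the output of the tied head with cache $z_j=k_j+\delta w_j$. Differentiating (1.1) gives
$$
\frac{a(\delta)-a(0)}\delta=\Gamma[w]+O(\delta),\qquad \Gamma[w]:=\mathbb Ew+\operatorname{Cov}(k,\ q\cdot w). \tag{C.1}
$$
The second derivative in $\delta$ is a polynomial in $q$ and moments of $(k,w)$, so the error is uniform on bounded sets. One undisplaced head supplies $a(0)=\mathbb Ek$ for all the differences.

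**Lemma C.1.** *The averages of $m$ scalar value coordinates can be approximated, uniformly on bounded sets, by one layer of $m+1+\lceil m/(r-1)\rceil$ tied heads of dimension $r$ with piecewise rational token-wise maps.*

*Proof.* Split the coordinates into $\lceil m/(r-1)\rceil$ groups of size at most $r-1$. For a group $v_1,\dots,v_g$, use the $g+1$ displacements
$$w^0=\sum_{a\le g}v_ae_a,\qquad w^a=v_ae_r\quad(1\le a\le g).$$
For $b\le g<r$,
$$
\Gamma[w^0]_b=\mathbb Ev_b+\sum_{a\le g}q_a\operatorname{Cov}(k_b,v_a),\qquad \Gamma[w^a]_b=q_r\operatorname{Cov}(k_b,v_a).
$$
Therefore
$$
\mathbb Ev_b=\Gamma[w^0]_b-\frac1{q_r}\sum_{a\le g}q_a\,\Gamma[w^a]_b. \tag{C.2}
$$
Before issuing the query, replace $q_r$ by $\sqrt\delta$ whenever $|q_r|<\sqrt\delta$. This changes the target by $O(\sqrt\delta)$. Substituting the difference quotients (C.1) into (C.2) then adds an error of $O(\sqrt\delta)$. □

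**Lemma C.2.** *The same holds with $4m+1$ heads and polynomial token-wise maps of degree at most three.*

*Proof.* For each scalar value $v$, use the displacements $ve_1$, $ve_2$, $k_1ve_1$, and $k_2ve_1$. Put $\bar k=\mathbb Ek$ and $\mu=\mathbb E[(k_1-\bar k_1)(k_2-\bar k_2)v]$. The definition of $\Gamma$ gives
$$
\begin{aligned}
U&:=\Gamma[k_2ve_1]_1-\bar k_2\,\Gamma[ve_1]_1=\operatorname{Cov}(k_2,v)+q_1\mu,\\
U'&:=\Gamma[k_1ve_1]_2-\bar k_1\,\Gamma[ve_1]_2=q_1\mu .
\end{aligned}
$$
Hence
$$
\mathbb Ev=\Gamma[ve_2]_2-q_2\,(U-U'). \tag{C.3}
$$
Substituting (C.1) gives error $O(\delta)$. □

**Proof of Theorem 3.1.** Apply either lemma to every teacher head with $r=m=d$, noting that $\lceil d/(d-1)\rceil=2$. Keep the teacher's output projections, residual connections, and feed-forward sublayers. As $\delta\to0$, each new sublayer converges to the original uniformly on bounded sets. The original sublayers are continuous, so the composition converges uniformly on the cube.

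Finally, a smooth nonpolynomial activation $\sigma$ approximates any given polynomial on compact sets at fixed width (Pinkus, 1999). Indeed, $t^k\sigma^{(k)}(b)$ is a limit of $k$-th difference quotients of $a\mapsto\sigma(at+b)$ at $a=0$, and every polynomial is a linear combination of powers of linear forms. Make this replacement after choosing $\delta$. □

## D TECHNICAL DETAILS IN SECTION 4

Since
$$\dim C^\top(\ker B)=\dim\ker B-\dim(\ker B\cap\ker C^\top)=m,$$
there are matrices $V\in\mathbb R^{D\times m}$ and $O\in\mathbb R^{m\times D}$ with $BV=0$ and $OC^\top V=I_m$. Let $\partial_j$ denote differentiation in $x_j$ along the columns of $V$. Write $T=\mathrm{Attn}(\cdot\,;B,C)$. For $j<L$,
$$
\partial_j(OT_L)=\frac{e^{x^\top Bx_j}}{\mathcal Z(X)}\,I_m,\qquad \mathcal Z(X):=\sum_{i\le L}e^{x^\top Bx_i}. \tag{D.1}
$$
Take $\mathcal V=\operatorname{Col}(B)$, so that $\rho=r$. For $\pi(n,r)$ tokens $y_i$, the $n$-jets of the functions $\xi\mapsto e^{\xi^\top By_i}$ form a square matrix. Its determinant $\Delta(y_1,y_2,\dots)$ is a nonzero polynomial, because $B$ maps onto $\mathcal V$ and monomials are linearly independent. The definition of $\nu$ also gives, for every $s$,
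$$
\frac{\nu(s)}{\pi(n,r)}\le(s-r+1)_++\frac r{n+1}. \tag{D.2}
$$

### D.1 Proof of Theorem 4.1

(i) Choose $X$ in the open cube with $\Delta\ne0$ on its first $\pi(n,r)$ tokens. By (D.1), $\operatorname{rank}\mathcal JT(X)\ge m\,\pi(n,r)$. Lemmas B.2 and B.5 show that simulation requires $\sum_h\nu(s_h)\ge m\,\pi(n,r)$. Now apply (D.2).

(ii) Let $k\in\mathbb R^r$ be a token's coordinates on $\operatorname{Col}(B^\top)$. Let $v\in\mathbb R^m$ be its coordinates on the orthogonal complement of that space in $\operatorname{Col}[B^\top,C]$. The target is linear in $(\mathbb Ek,\mathbb Ev)$.

Discard the heads with $s_h<r$. The remaining heads have $t=\sum_h(s_h-r)$ spare coordinates. Fill these with coordinates of $v$, and set the corresponding query entries to zero. If $t\ge m$, we are done.

Otherwise there are at least $(m-t)+1+\lceil m/(r-1)\rceil$ heads. Apply Lemma C.1 in their first $r$ coordinates to recover the other $m-t$ averages. This changes the averages in the spare coordinates by only $O(\sqrt\delta)$. □

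### D.2 Proof of Theorem 4.2

Let $S$ run through a sequence in the architecture that converges to $T$ in $L^2$. Fix any $n$, and put $w=\sum_h(s_h+1)$, so that $w<L-1$.

**Step 1: Factoring the derivative.** A one-layer decoder sees the context only through $\sum_{j<L}\omega_j(x,x_j)$, where
$$
\omega_j(x,y):=\Big(\gamma^h_{Lj}\,e^{u_L^h(x)\cdot z_j^h(y)}\,\big(1,z_j^h(y)\big)\Big)_{h}\in\mathbb R^w .
$$
Let $\Psi_j(x,y)\in\mathbb R^{w\times m}$ be the derivative of $\omega_j$ in $y$ along $V$. By (T1), (T2), and the chain rule, for almost every $X$ there is $A(X)\in\mathbb R^{m\times w}$ with
$$A(X)\,\Psi_j(x,x_j)=\mathcal Z(X)\,\partial_j(OS_L)\qquad\text{for all }j<L.$$
Choose the solution of least Frobenius norm, and set $A$ and $\Psi_j$ to zero where they are undefined. The functions
$$\mathcal E_j(X,y):=A(X)\,\Psi_j(x,y)-e^{x^\top By}I_m$$
then form a tame family. By Lemma B.4, the first derivatives of $S$ converge in measure to those of $T$. Hence (D.1) gives $\mathcal E_j(X,x_j)\to0$ in measure.

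**Step 2: Leaving one token out.** Draw $X$ uniformly, and form $X^{(j)}$ by resampling $x_j$. The block matrix
$$M_{ji}:=\big(A(X^{(j)})-A(X)\big)\Psi_i(x,x_i)=\mathcal E_i(X^{(j)},x_i)-\mathcal E_i(X,x_i),\qquad i,j<L,$$
has rank at most $w$. Its off-diagonal blocks tend to zero in probability by Step 1.

Suppose each diagonal block had an entry larger in magnitude than $L$ times every entry of the off-diagonal blocks. These entries would select a strictly diagonally dominant submatrix of order $L-1>w$, which is impossible. Hence $\min_j\|\mathcal E_j(X^{(j)},x_j)\|\to0$ in probability.

The token $x_j$ is independent of $X^{(j)}$. Along a subsequence, there are therefore a fixed $j$ and numbers $\tau\to0$ such that $\|\mathcal E_j(X,y)\|\le\tau$ on a set of pairs $(X,y)$ of measure at least $1/L$.

**Step 3: Counting jets.** By Lemma B.4, all derivatives of $\mathcal E_j$ up to order $n$ are $O(\tau)$ on a set of measure at least $1/(2L)$. By Fubini's theorem, there is an $X$, near which $A$ and the queries are $C^n$, such that this holds for all $y$ in a set $Y$ of measure at least $1/(2L)$. We may assume that each $z_j^h$ is differentiable on $Y$.

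Since $\Delta$ is a fixed nonzero polynomial, the set $\{|\Delta|<\eta\}$ has measure less than $(2L)^{-\pi(n,r)}$ for some fixed $\eta>0$. We can thus choose $\pi(n,r)$ points $y_i\in Y$ with $|\Delta|\ge\eta$. The factors $e^{x^\top By_i}$ are bounded above and below on the cube. For small $\tau$, the $n$-jets along $\mathcal V$ of the columns of $A(X)\Psi_j(x,y_i)$ therefore span a space of dimension $m\,\pi(n,r)$.

On the other hand, every column of $\Psi_j(\cdot,y)$ has the form $\big(\Phi_h\circ u_L^h,\ \nabla\Phi_h\circ u_L^h\big)_h$, where
$$\Phi_h(u)=\gamma^h_{Lj}\,(u\cdot\dot z)\,e^{u\cdot z_j^h(y)}$$
and $\dot z$ is the corresponding derivative of $z_j^h$ at $y$. By Lemma B.1, the jets of these columns lie in one space of dimension at most $\sum_h\nu(s_h)$. Multiplication by $A$ acts linearly on jets and does not depend on $y$. Hence
$$\sum_h\nu(s_h)\ge m\,\pi(n,r).$$
This holds for every $n$ at the same length $L$. Apply (D.2) and let $n\to\infty$. □
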